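# Minimax Limits of Low-Rank Matrix Response Regression under Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Summary.** Hu, Pan, Kong and Shen estimate time-varying low-rank images and connectivity matrices by kernel smoothing followed by singular value thresholding. We determine how far this method can be improved when the entries may jump.

We observe $n$ equally spaced $p\times q$ frames in i.i.d. Gaussian noise of known variance $\sigma^2$, with $p\ge q$ and $n$ a power of two. The mean frames have a known rank bound $r$, entries bounded by one, and average total variation at most one per entry. Put $N=n/\sigma^2$ and $\rho=r/q$, and assume $N\ge\rho$. The minimax mean squared error per entry has order
$$\min\{(\rho/N)^{1/2},\ \rho^{1/3}N^{-2/3},\ \sigma^2\rho\},$$
and it is attained in polynomial time. For framewise post-processing of a nonrandom linear smoother, the middle term drops out of the minimum.

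For positive semidefinite frames of bounded rank, the order is $\min\{(Np)^{-3/5},\,p^{-1/3}N^{-2/3},\,\sigma^2/p\}$. Under the planted clique conjecture, no polynomial-time estimator attains the exponent $3/5$ when $\sigma=1$ and $n\asymp p^\kappa$, $1\le\kappa<4$.

## 1. Introduction

### 1.1 Motivation

Many neuroimaging experiments produce a matrix that evolves in time. Hu et al. (2021) studied two examples, calcium imaging videos and dynamic covariance matrices of EEG channels. They modeled the mean as a matrix function with low rank at each time and Hölder continuous entries. Their estimator soft-thresholds the singular values of a Nadaraya–Watson average.

In both examples the signal can change abruptly, for instance when a neuron fires or a network switches state. Different entries may change at different times. Bounded total variation is the classical way to describe such signals. This raises three questions. How accurately can a low-rank sequence of bounded variation be estimated? Can a better penalty make kernel smoothing optimal? Is a covariance sequence easier to estimate than an image sequence?

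### 1.2 Challenges and contributions

The closest existing theory concerns smooth entries. For Lipschitz entries and one covariate, the bound of Hu et al. (2021) has order $rn^{-2/3}$ per pixel, up to a logarithm, and shows no gain from low rank. Zhou (2019) found the minimax rate, up to a logarithm, for $\alpha$-Hölder entries under matrix completion sampling. With $N$ observations per entry, that rate reads $(\rho/N)^{2\alpha/(2\alpha+1)}$. Chen, Yang and Yao (2024) obtained corresponding upper bounds for twice differentiable entries and dependent data. In these two works, low rank multiplies the sample size by $1/\rho$. Haeffele and Vidal (2017) and Buchanan et al. (2018) combined low rank with variation penalties for calcium imaging, but they constrain the rank of the pixel-by-time matrix instead of each frame.

For a scalar signal, bounded variation costs nothing relative to Lipschitz continuity. Both have minimax rate $N^{-2/3}$, although linear estimators achieve only $N^{-1/2}$ under bounded variation (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Together, the two literatures suggest the rate $(\rho/N)^{2/3}$. This turns out to be false.

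We make four contributions, all under the conditions in the Summary. First, we find the minimax rate up to universal constants. In the $N^{-2/3}$ regime, low rank reduces the risk by a factor $\rho^{1/3}$ instead of $\rho^{2/3}$. Second, we find the exact limit of nonrandom linear smoothing followed by any framewise operation. Third, for bounded rank, we show that positive semidefiniteness changes the exponent of the sample size to $3/5$ over a polynomially wide range. The upper bound rests on an entrywise $\ell_1$ inequality for aligning matrix square roots. Finally, assuming the planted clique conjecture, we show that efficient estimators cannot realize this gain when $\sigma=1$ and $n\asymp p^\kappa$, $1\le\kappa<4$.

## 2. Signal classes for the two applications

Write $\|A\|_1$ for the sum of the absolute entries of $A$, $\|A\|_F$ for its Frobenius norm and $\|A\|$ for its spectral norm. The Euclidean norm of a vector is $|\cdot|$.

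### 2.1 Image sequences

For $p\ge q\ge r\ge1$, let $\mathcal G$ consist of the sequences $G=(G_1,\dots,G_n)$ of $p\times q$ matrices with entries in $[-1,1]$ such that
$$\operatorname{rank}(G_t)\le r\quad\text{for all }t,\qquad \sum_{t<n}\|G_{t+1}-G_t\|_1\le pq. \tag{1}$$
We say that $G$ satisfies the *pixelwise constraint* if every entry has total variation at most one. This is stronger than the averaged constraint in (1).

### 2.2 Connectivity sequences

For $p=q\ge2$, let $\mathcal G_+$ consist of the sequences in $\mathcal G$ whose frames are all symmetric positive semidefinite.

## 3. Method

### 3.1 Model

We observe $Y_t=G_t+\sigma Z_t$, $t=1,\dots,n$, and use the risk
$$R(\widehat G,G)=\frac1{npq}\,E\sum_{t=1}^n\|\widehat G_t-G_t\|_F^2 .$$
Call an estimator *smoother-based* if
$$\widehat G_t=\Phi_t\Big(\sum_iw_{ti}Y_i\Big) \tag{2}$$
for nonrandom real weights $w_{ti}$ and measurable maps $\Phi_t$.

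The estimator of Hu et al. (2021) uses kernel weights and $\Phi_t=D_{\lambda_t}$, where $D_\lambda$ replaces each singular value $s$ by $(s-\lambda)_+$. With nonrandom tuning, (2) also covers their Lasso estimator, any other penalty in their criterion, local linear weights and time-varying bandwidths.

### 3.2 Estimation procedures

Let $n$ and $T\le n$ be powers of two. For $0\le k\le\log_2(n/T)$, let $\mathcal D_k$ partition $\{1,\dots,n\}$ into $2^kT$ equal intervals. We call the members of $\mathcal D_0$ *blocks*. For an interval $I$ with $|I|\ge2$, the Haar vector $\psi_I$ equals $\pm|I|^{-1/2}$ on the two halves of $I$ and zero elsewhere. Let $\operatorname{soft}_\tau$ denote entrywise soft thresholding at level $\tau$.

> **Algorithm 1.**
>
> **Input:** $Y_1,\dots,Y_n$, $\sigma$, $r$, $T$.
>
> **Step 1:** Compute the block means and the Haar coefficients $\sum_t\psi_I(t)Y_t$.
>
> **Step 2:** For $I\in\mathcal D_k$, apply $\operatorname{soft}_{\sigma\tau_k}$ to the coefficient, with $\tau_k=4\sqrt k$. Keep the block means, and invert the transform to obtain $X_1,\dots,X_n$.
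>
> **Step 3:** Let $\widehat G_t$ be a best rank-$r$ approximation of $X_t$ in Frobenius norm.
>
> **Output:** $\widehat G$.

Thresholds of this form are due to Delyon and Juditsky (1996). Here they let much of the noise through, and Step 3 removes most of what passes. The use of entrywise thresholding to reduce the spectral norm of noise follows Deshpande and Montanari (2016).

For connectivity sequences we compress a square root of $G$. Let $\mathcal M_T$ consist of the sequences $(V_tV_t^\top)_{t\le n}$ with
$$V_t=\sum_k\ \sum_{I\in\mathcal D_k:\,t\in I}L_I,\qquad L_I\in\mathbb R^{p\times r}, \tag{3}$$
where, for each $k$, the matrices $L_I$, $I\in\mathcal D_k$, together have at most $s_k=\gamma_rpT2^{-k/4}$ nonzero rows. The constant $\gamma_r\ge1$ is fixed in Proposition 1 of the Supporting Information. The *factor estimator* is the least squares fit to $Y$ over the closure of $\mathcal M_T$.

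## 4. Theory

We write $a\asymp b$ if $a/b$ lies between two positive universal constants, and $a\asymp_r b$ if the constants may depend on $r$. Recall that $N=n/\sigma^2$ and $\rho=r/q$.

**Assumption 1.** The entries of $Z_1,\dots,Z_n$ are independent standard normal variables. The values of $\sigma$ and $r$ are known, and $n$ is a power of two.

**Assumption 2.** $N\ge\rho$.

Assumption 2 excludes only a regime of constant-order risk, as Theorem 1 shows at $N=\rho$. We need no eigenvalue gap, no incoherence and no upper bound on the dimensions. All proofs are in the Supporting Information.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\widehat G}\sup_{G\in\mathcal G}R(\widehat G,G)\asymp\min\{(\rho/N)^{1/2},\ \rho^{1/3}N^{-2/3},\ \sigma^2\rho\}.$$
*When the middle term is smallest, Algorithm 1 with $T\asymp(N/\rho^2)^{1/3}$ attains the rate. Otherwise the estimator in Theorem 2 does.*

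**Theorem 2.** *Under Assumptions 1 and 2,*
$$\inf_{\widehat G\text{ of the form (2)}}\ \sup_{G\in\mathcal G}R(\widehat G,G)\asymp\min\{(\rho/N)^{1/2},\ \sigma^2\rho\}.$$
*The estimator of Hu et al. (2021), with a uniform kernel and suitable tuning, attains this rate.*

Thus their estimator is rate-optimal among all estimators when $\rho\le N\le1/\rho$. This range has no scalar counterpart, since it collapses when $\rho=1$. On the other hand, for $\sigma=1$ and $n\ge1/\rho$, the best smoother-based estimator loses a factor of order $(n\rho)^{1/6}$. No change of penalty can repair this.

The lower bound in Theorem 1 lets groups of columns take turns being active. Each group spends its whole variation budget during its turn, while the other columns carry no information about it.

**Theorem 3.** *Let $p=q\ge2$. Under Assumptions 1 and 2,*
$$\inf_{\widehat G}\sup_{G\in\mathcal G_+}R(\widehat G,G)\asymp_r\min\{(Np)^{-3/5},\ p^{-1/3}N^{-2/3},\ \sigma^2/p\}.$$
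*When the first term is smallest, the factor estimator with $T\asymp(Np)^{2/5}$ attains the rate.*

The exponent $3/5$ comes from a second-order effect. In a rank-one covariance matrix, let many channels have covariances of size $\epsilon$ with a few hub channels of unit variance. Those channels must then have covariances of size $\epsilon^2$ with one another. These smaller entries are far more numerous, and they too consume variation.

The lower bounds in Theorems 1–3 use only sequences satisfying the pixelwise constraint. These three theorems therefore hold under either form of the variation constraint.

We next consider computation. We allow exact real arithmetic and Gaussian sampling, as in Brennan, Bresler and Huleihel (2019).

**Assumption 3 (planted clique conjecture).** If $\limsup_{p\to\infty}\log\nu_p/\log p<1/2$, then every randomized polynomial-time test between $G(p,1/2)$ and $G(p,1/2)$ with a uniformly planted $\nu_p$-clique has error probabilities whose sum has limit inferior at least one.

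**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\sigma=1$ and $p=q$. Fix $r\ge1$ and $\kappa\in[1,4)$, and let $n$ be the smallest power of two with $n\ge p^\kappa$. For every randomized polynomial-time estimator and every $\eta>0$,*
$$\limsup_{p\to\infty}\ \frac{\sup_{G\in\mathcal G_+}R(\widehat G,G)}{p^{-\eta}\,p^{-1/3}n^{-2/3}}=\infty .$$

In this setting Algorithm 1 has risk $O(p^{-1/3}n^{-2/3})$, so its exponent is conditionally the best possible in polynomial time. This rate exceeds the minimax rate $(np)^{-3/5}$ by a factor of order $p^{(4-\kappa)/15}$.

## 5. Discussion

Low rank and adaptation to jumps both reduce the risk, but their gains do not multiply. For images, the best rate is obtained by keeping a spectral step and replacing the kernel average, when $N>1/\rho$, with undersmoothed wavelet shrinkage. Covariance sequences admit a further gain, which is conditionally out of computational reach in the range of Theorem 4.

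Several limitations remain. Theorem 2 does not cover data-driven tuning such as BIC, although the lower bounds in Theorems 1 and 3 do. We have not determined the dependence on $r$ in Theorem 3. Theorem 4 uses the averaged constraint (1), and we do not know whether it holds under the pixelwise constraint. Finally, our noise is additive and independent, so it does not capture the dependence among sliding-window sample covariances.

---

# Supporting Information

Section S1 collects the tools, and Sections S2–S5 prove the four theorems. The letters $c,C$ denote positive constants that may change from line to line. They are universal except in the upper bound of Section S4, where they may depend on $r$.

For $x\ge1$, let $[x]_2$ be the largest power of two not exceeding $x$. For an interval $I$, put
$$v(I)=\sum_{t:\ t,t+1\in I}\|G_{t+1}-G_t\|_1 .$$

## S1. Useful lemmas

We use the following known results.

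**(F1) Gaussian bounds.** If $Z$ is standard Gaussian and $f$ is 1-Lipschitz, then $P\{f(Z)>Ef(Z)+u\}\le e^{-u^2/2}$ and $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$. A standard Gaussian $p\times q$ matrix with $p\ge q$ satisfies $E\|Z\|\le2\sqrt p$.

**(F2) Latała (2005).** A $p\times q$ matrix $X$ with $p\ge q$ and i.i.d. centered entries satisfies $E\|X\|\le C\sqrt p\,(EX_{11}^4)^{1/4}$.

**(F3) Assouad's lemma** (Tsybakov, 2009, Chapter 2). Observe $N(\theta^\omega,\sigma^2I)$ with $\omega\in\{0,1\}^M$. Assign disjoint sets of coordinates to the $M$ bits, and suppose that on each set $\theta^\omega$ depends only on the assigned bit. Suppose that flipping a bit moves $\theta^\omega$ by squared distance at least $c\sigma^2$ on its own set, and at most $\sigma^2$ in total. Then the minimax squared error is at least $c'M\sigma^2$, where $c'>0$ depends only on $c$.

**(F4) VC bounds.** If $f(z,\theta)$ is a polynomial of degree at most two in $\theta\in\mathbb R^D$ for each $z$, then the sets $\{z:f(z,\theta)>0\}$ have VC dimension at most $CD$. This follows from Warren's bound on sign patterns (Goldberg and Jerrum, 1995). In a class of VC dimension at most $d$, where $d\ge1$, a family whose pairwise symmetric differences have probability at least $u\in(0,1)$ has at most $(C/u)^d$ members (Haussler, 1995).

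**(F5) Auerbach's lemma,** combined with the Hahn–Banach theorem. Every $d$-dimensional subspace of $\mathbb R^p$ has a basis $f_1,\dots,f_d$ with $\|f_a\|_1=1$ for which there are $f_a^*\in[-1,1]^p$ satisfying $\langle f_a^*,f_b\rangle=1\{a=b\}$.

**Lemma 1.** *Let $X=A+W+e$ be $p\times q$, with $\operatorname{rank}A\le r$. Let $X^{(r)}$ be a best rank-$r$ approximation of $X$. Then*
$$\|X^{(r)}-A\|_F\le\sqrt{8r}\,\|W\|+2\|e\|_F,$$
$$\|D_\lambda(X)-A\|_F\le\sqrt{8r}\,\lambda+\sqrt q\,(\|W\|-\lambda)_++\|e\|_F .$$

*Proof.* The matrix $H=X^{(r)}-A$ has rank at most $2r$. Optimality gives $\|H\|_F^2\le2\langle W+e,H\rangle$, which yields the first bound.

For the second, $W'=W-D_\lambda(W)$ satisfies $\|W'\|\le\lambda$. By Weyl's inequality, $D_\lambda(A+W')$ has rank at most $r$. It is within $2\lambda$ of $A$ in spectral norm, hence within $\sqrt{8r}\lambda$ in Frobenius norm. Finally, the proximal map $D_\lambda$ is 1-Lipschitz in Frobenius norm, and $\|D_\lambda(W)\|_F\le\sqrt q(\|W\|-\lambda)_+$. ∎

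**Lemma 2.** *For a standard Gaussian $p\times q$ matrix with $p\ge q$, and $\tau\ge0$, we have $E\|\operatorname{soft}_\tau(Z)\|^2\le Cp\,e^{-\tau^2/4}$.*

*Proof.* Let $\phi$ be the normal density. Each entry has fourth moment $2\int_0^\infty x^4\phi(x+\tau)\,dx\le3e^{-\tau^2/2}$. So (F2) bounds the squared mean of the norm by $Cpe^{-\tau^2/4}$.

The norm is a 1-Lipschitz function of $Z$ that vanishes when all entries lie in $(-\tau,\tau)$. By (F1), its variance is at most $\min(1,2pqe^{-\tau^2/2})\le\sqrt2\,pe^{-\tau^2/4}$. ∎

The next lemma transfers a Frobenius-norm Procrustes argument (Tu et al., 2016; Ge, Jin and Zheng, 2017) to the entrywise $\ell_1$ norm. Its constant does not depend on $p$ or on any condition number. We write $B_j$ for row $j$ of $B$.

**Lemma 3.** *For $U,U'\in\mathbb R^{p\times r}$ there is an orthogonal matrix $O$ such that $V=U'O$ and $B=V-U$ satisfy*
$$\|BV^\top\|_1+\Big(\sum_j|B_j|\Big)^2\le Cr^{5/2}\,\|VV^\top-UU^\top\|_1 .$$

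*Proof.* The columns of $U$ and $U'$ span a space of dimension $d\le2r$, and we may assume $d\ge1$. Let the columns of $F$ be the basis from (F5). Every $d\times d$ matrix $M$ satisfies $M_{ab}=f_a^{*\top}FMF^\top f_b^*$. Hence
$$d^{-1}\|M\|_F\le\max_{a,b}|M_{ab}|\le\|FMF^\top\|_1\le\|M\|_1\le d\|M\|_F. \tag{4}$$

Write $U=FP$ and $U'=FQ'$. Using the singular value decomposition of $P^\top Q'$, choose $O$ so that $P^\top Q$ is symmetric positive semidefinite, where $Q=Q'O$. Put
$$S=Q+P,\qquad \Delta=Q-P,\qquad M=QQ^\top-PP^\top .$$
Then $2M=S\Delta^\top+\Delta S^\top$, and $S^\top\Delta=Q^\top Q-P^\top P$ is symmetric. Therefore
$$4\|M\|_F^2=2\|\Delta S^\top\|_F^2+2\operatorname{tr}\{(S^\top\Delta)^2\}\ge2\|\Delta S^\top\|_F^2 .$$
Since $P^\top Q\succeq0$, we have $S^\top S\succeq Q^\top Q$ and $S^\top S\succeq\Delta^\top\Delta$. It follows that both $\|\Delta Q^\top\|_F$ and $\|\Delta\Delta^\top\|_F$ are at most $\sqrt2\|M\|_F$.

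Now $B=F\Delta$, so (4) gives $\|BV^\top\|_1\le\sqrt2\,d\|M\|_F$. Also,
$$\Big(\sum_j|B_j|\Big)^2\le\Big(\sum_a|\Delta_a|\Big)^2\le d\operatorname{tr}(\Delta\Delta^\top)\le\sqrt2\,d^{3/2}\|M\|_F .$$
To finish, (4) gives $\|M\|_F\le d\|VV^\top-UU^\top\|_1$. ∎

**Lemma 4.** *Let $H$ be a nonzero polynomial map of degree at most two from $\mathbb R^D$ into a Euclidean space, and let $Z$ be standard Gaussian in that space. Then*
$$E\sup_{\theta:\,H(\theta)\ne0}\frac{\langle Z,H(\theta)\rangle}{|H(\theta)|}\le C\sqrt D .$$

*Proof.* By (F4), the half-spaces $\{z:\langle z,H(\theta)\rangle>0\}$ have VC dimension at most $CD$. For unit normals $h,h'$, the symmetric difference of their half-spaces has Gaussian measure $\angle(h,h')/\pi\ge|h-h'|/\pi$. By (F4) again, the normalized image of $H$ has metric entropy at most $CD\log(C/u)$ at each scale $u\le2$. Dudley's entropy integral gives the claim. ∎

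## S2. Proof of Theorem 1

Let $T=[\min\{(N/\rho)^{1/2},(N/\rho^2)^{1/3},n\}]_2$. The asserted rate has order $\rho T/N$.

**Lower bound.** Put
$$K=[\min(T,1/\rho)]_2,\qquad l=\Big\lfloor\frac q{Kr}\Big\rfloor\ge\frac1{2K\rho},\qquad\epsilon^2=\frac T{16Nl}.$$
Divide the $T$ blocks into $K$ *turns*, each consisting of $T/K$ consecutive blocks. Give each turn its own $r$ bundles of $l$ columns, with all bundles disjoint.

Take a bit $\omega_{Jja}$ for each block $J$, row $j$ and index $a\le r$. During $J$, let row $j$ equal $\epsilon\omega_{Jja}$ on the $a$th bundle of the current turn. All other entries are zero.

Every frame has rank at most $r$. Each entry is nonzero during at most one turn, so its total variation is at most $2\epsilon T/K$. Moreover,
$$\Big(\frac{\epsilon T}K\Big)^2\le\frac{\rho T^3}{8NK}\le\frac14\max\Big(\frac{\rho T^2}N,\frac{\rho^2T^3}N\Big)\le\frac14 .$$
Thus $\epsilon\le1/2$, and the sequence lies in $\mathcal G$ and satisfies the pixelwise constraint.

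Flipping a bit changes only its own entries, by squared distance $\epsilon^2ln/T=\sigma^2/16$. There are $Tpr$ bits. By (F3), the minimax risk is at least $cTpr\sigma^2/(npq)=c\rho T/N$.

**Upper bound.** Section S3 attains the first and third terms of the rate. We may therefore assume $T=[(N/\rho^2)^{1/3}]_2$.

Let $W_t$ be the result of applying Steps 1 and 2 to the pure noise $\sigma Z$, and write $X_t=G_t+W_t+e_t$. The sequence $e$ has zero block means. Let $A_I$ and $Z_I$ be the Haar coefficients of $G$ and $Z$. For $I\in\mathcal D_k$, the coefficient of $e$ is
$$e_I=\operatorname{soft}_{\sigma\tau_k}(A_I+\sigma Z_I)-\operatorname{soft}_{\sigma\tau_k}(\sigma Z_I)-A_I .$$
The map $y\mapsto y-\operatorname{soft}_\tau(y)$ is 1-Lipschitz and bounded by $\tau$. So each entry of $e_I$ is bounded in absolute value both by that of the corresponding entry of $A_I$ and by $2\sigma\tau_k$. Also $\|A_I\|_1\le|I|^{1/2}v(I)$, because $\psi_I$ sums to zero. Parseval's identity and (1) give
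$$\sum_t\|e_t\|_F^2\le\sum_k2\sigma\tau_k\Big(\frac n{2^kT}\Big)^{1/2}pq\le C\sigma pq\,(n/T)^{1/2}.$$

Each time $t$ lies in one interval at each level. Lemma 2 and Minkowski's inequality therefore give
$$(E\|W_t\|^2)^{1/2}\le C\Big(\frac{pT}N\Big)^{1/2}\Big(1+\sum_{k\ge0}2^{k/2}e^{-2k}\Big)\le C\Big(\frac{pT}N\Big)^{1/2}.$$
By Lemma 1,
$$R(\widehat G,G)\le C\{(NT)^{-1/2}+\rho T/N\}\le C\rho^{1/3}N^{-2/3}.\qquad∎$$

## S3. Proof of Theorem 2

Let $T=[\min\{(N/\rho)^{1/2},n\}]_2$ and $m=n/T$. The asserted rate has order $\rho T/N$, and $\rho T/N\le1/T$.

**Upper bound.** Average $Y_i$ over $|i-t|<m$. This window contains $m_t\in[m,2m]$ times. Apply $D_{\lambda_t}$ with $\lambda_t=4\sigma\sqrt{pm}/m_t$, which corresponds to a single penalty parameter in Hu et al. (2021).

Write the average as $G_t+W_t+e_t$, where $W_t$ is the averaged noise. By (F1), $E\|W_t\|\le\lambda_t$ and $E(\|W_t\|-\lambda_t)_+^2\le\sigma^2/m$.

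Since the entries are bounded, $\|G_i-G_t\|_F^2\le2\|G_i-G_t\|_1$. Also $\sum_t\|G_{t+d}-G_t\|_1\le|d|pq$. Jensen's inequality gives
$$\sum_t\|e_t\|_F^2\le\frac2m\sum_{|d|<m}|d|pq=2(m-1)pq .$$
Lemma 1 bounds the risk by $C\{\rho T/N+(m-1)/n\}$. The second term vanishes if $T=n$. Otherwise it is at most $1/T\le4\rho T/N$.

**Lower bound.** Take $r$ disjoint bundles of $l=\lfloor q/r\rfloor$ columns, and set the remaining columns to zero. For each row and bundle, fill the $l$ entries with one independent copy of the random trace
$$f(i)=\beta+\tfrac12\chi\,1\{i\in J\}.$$
Here $\beta$ is uniform on $[-1/2,1/2]$, $\chi$ is a fair bit and $J$ is a uniform block, all independent. The resulting sequence lies in $\mathcal G$ and satisfies the pixelwise constraint. The bundles cover at least half of the pixels.

Fix $t$ and write $w_i=w_{ti}$. By independence and sufficiency, the Bayes estimate of $f(t)$ from $\sum_iw_iY_i$ depends only on the average over its own row and bundle,
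$$X=\sum_iw_if(i)+\sigma l^{-1/2}|w|\,\xi,\qquad\xi\sim N(0,1).$$
It suffices to show that its Bayes risk is at least $c\rho T/N$. This is clear if $w=0$. Otherwise let $J_t$ be the block containing $t$, and put $a=\sum_iw_i$ and $a'=\sum_{i\in J_t}w_i$.

*Case $|a|>2|a'|$.* For $|b|\le1/4$, compare the configurations
$$(\beta,\chi,J)=(b,1,J_t)\qquad\text{and}\qquad(\beta,\chi)=(b+a'/(2a),\,0).$$
They give $X$ the same law, while their values of $f(t)$ differ by at least $1/4$. The two conditional risks therefore sum to at least $1/32$. Both configurations have prior density at least $1/(2T)$ in $b$. Integrating over $b$ gives Bayes risk at least $1/(128T)\ge\rho T/(128N)$.

*Case $|a|\le2|a'|$.* Here $|a|\le2\sqrt m|w|$. Condition on $\chi=0$, and put $\delta=\frac12(\rho T/N)^{1/2}\le\frac12$. Under $\beta=b$ and $\beta=b+\delta$, the means of $X$ differ by at most
$$2\delta\sqrt{ml}/\sigma=\sqrt{l\rho}\le1$$
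standard deviations. By the two-point bound, the two conditional risks sum to at least $c\delta^2$. Integrating over $b\in[-1/2,0]$ completes the proof. ∎

## S4. Proof of Theorem 3

Let $T=[\min\{(Np)^{2/5},(Np^2)^{1/3},n\}]_2$. The asserted rate has order $T/(Np)$.

**Lower bound.** Put $p_0=\lfloor p/2\rfloor\ge p/3$ and
$$K=[\min(\sqrt T,p_0)]_2,\qquad l=\lfloor p_0/K\rfloor\ge\frac{p_0}{2K},\qquad\epsilon^2=\frac T{36Nl}.$$
Then
$$\epsilon^2T\le\Big(\frac{\epsilon T}K\Big)^2\le\frac{T^3}{6NpK}\le\max\Big(\frac{T^{5/2}}{Np},\frac{T^3}{Np^2}\Big)\le1. \tag{5}$$

Choose disjoint subsets $F,H_1,\dots,H_K$ of $\{1,\dots,p\}$ with $|F|=p_0$ and $|H_b|=l$. Divide the blocks into $K$ turns as in Section S2. Take a bit $\omega_{Jj}$ for each block $J$ and each $j\in F$. During block $J$ of turn $b$, set $G_t=u_tu_t^\top$, where
$$u_{t,j}=\begin{cases}1/2,&j\in H_b,\\ \epsilon\omega_{Jj},&j\in F,\\0,&\text{otherwise.}\end{cases}$$

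The total variation of an entry is at most $1/2$ on $H_b\times H_b$, at most $\epsilon T/K$ on $F\times H_b$ and its transpose, and at most $\epsilon^2T$ on $F\times F$. All other entries vanish. By (5), the sequence lies in $\mathcal G_+$ and satisfies the pixelwise constraint.

Assign to $\omega_{Jj}$ the entries $\{j\}\times H_b$ at the times in $J$. Flipping the bit changes these by squared distance $(n/T)l\epsilon^2/4=\sigma^2/144$. By (5), $p_0\epsilon^2\le p_0/T\le p_0/K\le2l$. So the total squared change is at most
$$(n/T)(l\epsilon^2/2+2p_0\epsilon^4)\le5(n/T)l\epsilon^2\le\sigma^2 .$$
By (F3), the minimax risk is at least $cTp_0\sigma^2/(np^2)\ge cT/(Np)$.

**Upper bound.** Theorem 1 attains the second and third terms up to factors depending on $r$. We may therefore assume $T=[(Np)^{2/5}]_2$. For the rest of this section, $C$ may depend on $r$. The main step is the following approximation result.

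**Proposition 1.** *There is a constant $\gamma_r\ge1$ such that, for every power of two $T\le n$ and every $G\in\mathcal G_+$, some $\widetilde G\in\mathcal M_T$ satisfies*
$$\frac1n\sum_t\|G_t-\widetilde G_t\|_F^2\le Cp^2T^{-3/2}.$$

*Proof. Step 1: choose square roots along the dyadic tree.* For each interval $I$ we choose $U_I\in\mathbb R^{p\times r}$ with $U_IU_I^\top=G_{\min I}$. Its rows have norm at most one, because the diagonal of $G_{\min I}$ is bounded by one.

For a block, the choice is arbitrary. For $I\in\mathcal D_k$ with $k\ge1$ and parent $I^-$, align $U_I$ with $U_{I^-}$ by Lemma 3. Put $B_I=U_I-U_{I^-}$ and $a_I=v(I^-)$. Then
$$\|B_IU_I^\top\|_1\le Ca_I,\qquad\sum_j|B_{I,j}|\le C\sqrt{a_I},\qquad\sum_{I\in\mathcal D_k}a_I\le2p^2. \tag{6}$$
Write $U_t=U_{\{t\}}$, so that $G_t=U_tU_t^\top$.

*Step 2: bound the drift within an interval.* Let $t\in I\in\mathcal D_k$ with $k\ge1$. The rows of $U_t-U_I$ have norm at most two. Telescoping and (6) give
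$$\|U_t-U_I\|_F^2\le2\sum_j|(U_t-U_I)_j|\le C\sum_{I':\,t\in I'\subsetneq I}\sqrt{a_{I'}} .$$
The $2^i$ descendants lying $i$ generations below $I$ satisfy $\sum a_{I'}\le2v(I)\le2a_I$. By the Cauchy–Schwarz inequality,
$$\frac1{|I|}\sum_{t\in I}\|U_t-U_I\|_F^2\le C\sum_{i\ge1}2^{-i}(2^{i+1}a_I)^{1/2}\le C\sqrt{a_I}. \tag{7}$$

*Step 3: keep the large rows.* Put $\epsilon_k=2^{3k/4}T^{-1/2}$. For $I\in\mathcal D_k$ with $k\ge1$, split $B_I=L_I+E_I$, where $L_I$ keeps the rows of norm greater than $\epsilon_k$. By (6), the number of rows kept at level $k$ is at most
$$C\epsilon_k^{-1}\sum_{I\in\mathcal D_k}\sqrt{a_I}\le C\epsilon_k^{-1}(2^{k+1}Tp^2)^{1/2}\le\gamma_rpT2^{-k/4}.$$
This fixes $\gamma_r\ge1$. For blocks, put $L_I=U_I$. With $V_t$ as in (3), the sequence $\widetilde G_t=V_tV_t^\top$ belongs to $\mathcal M_T$.

*Step 4: bound the effect of the discarded rows.* The entries of $E_IU_I^\top$ are at most $\epsilon_k$ in absolute value, and its nonzero rows are rows of $B_IU_I^\top$. The rows of $E_I$ have norm at most $\min(\epsilon_k,2)$. So (6) gives
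$$\|E_IU_I^\top\|_F^2\le C\epsilon_ka_I,\qquad\|E_I\|_F^2\le C\min(\epsilon_k,2)\sqrt{a_I}.$$
Write $E_IU_t^\top=E_IU_I^\top+E_I(U_t-U_I)^\top$. Using (7) and $\min(\epsilon_k,2)^2\le2\epsilon_k$, we obtain
$$\frac1{|I|}\sum_{t\in I}\big(\|E_IU_t^\top\|_F^2+\|E_I\|_F^4\big)\le C\epsilon_ka_I .$$
By (6), the average of the right side over $I\in\mathcal D_k$ is at most
$$\frac{C\epsilon_kp^2}{2^kT}=Cp^2T^{-3/2}2^{-k/4}.$$

Let $\mathcal E_t=U_t-V_t$, which is the sum of the $E_I$ with $t\in I$ over all levels $k\ge1$. The last bound decays geometrically in $k$. Minkowski's inequality in $L^2$ and in $L^4$, with $t$ uniform, therefore gives
$$\frac1n\sum_t\big(\|\mathcal E_tU_t^\top\|_F^2+\|\mathcal E_t\|_F^4\big)\le Cp^2T^{-3/2}.$$
The proposition follows from $G_t-\widetilde G_t=\mathcal E_tU_t^\top+U_t\mathcal E_t^\top-\mathcal E_t\mathcal E_t^\top$. ∎

We now bound the risk of the factor estimator, regarding sequences as vectors in $\mathbb R^{np^2}$. Let $\Gamma$ be the supremum of $\langle Z,H\rangle/|H|$ over nonzero differences $H$ of members of $\mathcal M_T$. Least squares gives $|\widehat G-\widetilde G|^2\le2\langle Y-\widetilde G,\widehat G-\widetilde G\rangle$. Hence
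$$|\widehat G-G|\le3|\widetilde G-G|+2\sigma\Gamma. \tag{8}$$

Call the set of positions of the nonzero rows in (3) a *pattern*. We count patterns using $\sum_{i\le s}\binom Mi\le x^{-s}(1+x)^M$, valid for $0<x\le1$. At level $k$, take $M=2^kTp$, $s=s_k$ and $x=4^{-k}$. The logarithm of the number of patterns is then at most
$$\sum_k\big(ks_k\log4+2^{-k}Tp\big)\le CpT .$$

For a fixed pair of patterns, the differences $H$ lie in the image of a quadratic map with at most $2r\sum_ks_k\le CpT$ parameters. By Lemma 4, the corresponding supremum has mean at most $C\sqrt{pT}$. It is also a 1-Lipschitz function of $Z$. So (F1) and a union bound over pairs of patterns give $E\Gamma^2\le CpT$.

Combining this with (8) and Proposition 1,
$$R(\widehat G,G)\le C\{T^{-3/2}+T/(Np)\}\le C(Np)^{-3/5}.\qquad∎$$

## S5. Proof of Theorem 4

Planted clique reductions for statistical problems go back to Berthet and Rigollet (2013) and Ma and Wu (2015). We use the following Gaussian case of Theorem 3.1 of Brennan, Bresler and Huleihel (2019).

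> Fix $\delta\in(0,1/4)$, and put $\nu=\lfloor p^{1/2-\delta}\rfloor$ and $\mu=p^{-\delta}$. Let $Z$ be a $p\times p$ standard Gaussian matrix and $S$ an independent uniform $\nu$-subset of $\{1,\dots,p\}$. Under Assumption 3, no randomized polynomial-time test between $X=Z$ and $X=\mu1_S1_S^\top+Z$ has both error probabilities tending to zero.

Suppose that a polynomial-time estimator has worst-case risk $O(p^{-\eta-1/3}n^{-2/3})$ over $\mathcal G_+$. We construct such a test. Fix $0<\delta<\min(\eta,1)/4$, and put
$$T=[(np^2)^{1/3}]_2\le n,\qquad m=n/T,\qquad a=\mu/\sqrt{2m}.$$

Given $X$, draw a standard Gaussian matrix $Z'$ and form $X^\pm=(X\pm Z')/\sqrt2$. Conditionally on the mean of $X$, these two matrices are independent and have independent unit-variance entries.

Draw a uniform block $J_0$ and fresh standard Gaussian matrices $Z_1,\dots,Z_n$. For each other block $J$, draw an independent uniform $\nu$-subset $S_J$. Set
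$$Y_t=\begin{cases}a1_{S_J}1_{S_J}^\top+Z_t,&t\in J\ne J_0,\\[2pt] m^{-1/2}X^++Z_t-m^{-1}\sum_{i\in J_0}Z_i,&t\in J_0.\end{cases}$$
Run the estimator on $Y$, and let $\widehat M$ be the average of $\widehat G_t$ over $J_0$.

Under the alternative, put $S_{J_0}=S$. Then $Y$ follows our model with $G_t=a1_{S_J}1_{S_J}^\top$ on each block $J$, and $(G,Y)$ is independent of $J_0$. The frames are positive semidefinite of rank one, with entries at most $a\le1$. Their total variation is at most
$$2Ta\nu^2\le\sqrt2\,T^{3/2}n^{-1/2}p^{1-3\delta}\le\sqrt2\,p^{2-3\delta}.$$
Hence $G\in\mathcal G_+$ for large $p$.

Let $M=a1_S1_S^\top$. Jensen's inequality and the uniform choice of $J_0$ give
$$E\|\widehat M-M\|_F^2\le p^2\sup_{G\in\mathcal G_+}R(\widehat G,G)=O(p^{5/3-\eta}n^{-2/3}).$$
On the other hand, $\|M\|_F^2=a^2\nu^2\asymp p^{5/3-4\delta}n^{-2/3}$. Since $4\delta<\eta$, the ratio $\|\widehat M-M\|_F/\|M\|_F$ tends to zero in probability.

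Define $\Lambda=\langle X^-,\widehat M\rangle/\|\widehat M\|_F$, with $\Lambda=0$ if $\widehat M=0$. The noise in $X^-$ is independent of $(S,\widehat M)$. Under the null hypothesis, therefore, $\Lambda=O_P(1)$. Under the alternative,
$$\Lambda=\{1+o_P(1)\}\,\mu\nu/\sqrt2+O_P(1).$$
Since $\mu\nu\to\infty$, the test that rejects when $\Lambda>\mu\nu/2$ has both error probabilities tending to zero. It runs in polynomial time because $n\le2p^\kappa$. This contradicts the quoted result. ∎
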